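\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\ind}{\mathbf{1}}

\title{Deviation inequalities of exact order for martingales\\
with subexponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan (2015) bounded the probability that a martingale reaches a level $x$ while
the sum of its conditional moments
$\E[\xi_i^2\exp\{(\xi_i^+)^\alpha\}|\F_{i-1}]$ stays below $u$. We determine
the largest possible value of this probability, up to absolute constant factors,
for all $x$ and $u$, and with $z^\alpha$ replaced by a general concave function.
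The answer is an explicit Gaussian integral. For independent summands the
integral is replaced by a supremum. It follows that martingales can be worse
than independent sums by an unbounded factor, of order $n^{\alpha-1/2}$ when
$x=u=n$ and $\alpha>1/2$. We apply the results to linear regressions.

\medskip
\noindent\emph{Keywords:} martingales; deviation inequalities; stretched
exponential moments; extremal problems.

\noindent\emph{MSC:} 60G42, 60E15, 60F10, 62J05.
\end{abstract}

\section{Introduction}

Let $(\xi_i,\F_i)_{1\le i\le n}$ be martingale differences with partial sums
$S_k$. Fix $\alpha\in(0,1)$ and put
\[
 w(z)=z^2\exp\{(z^+)^\alpha\},\qquad
 \Upsilon_k=\sum_{i=1}^k\E[w(\xi_i)|\F_{i-1}].
\]
Extending an inequality of Lanzinger and Stadtm\"uller \cite{LS} for i.i.d.\
sums, Fan \cite[Theorem 2.1]{Fan} (see also \cite{FGL,DF}) proved that for all
$x,u>0$,
\begin{equation}\label{fan}
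 \PP\big(S_k\ge x\text{ and }\Upsilon_k\le u\text{ for some }k\le n\big)
 \le e^{-\lambda x+\lambda^2u/2}+\frac{\E[\Upsilon_n]}{w(y)},
\end{equation}
where $\lambda=\min\{x/u,x^{\alpha-1}\}$ and $y=\lambda^{-1/(1-\alpha)}$.
Bakhshizadeh, Maleki and de la Pe\~na \cite{BMP} later obtained bounds of the
same shape for i.i.d.\ sums with more general heavy tails.

These inequalities come from one truncation and one exponential tilt. Their
exponent is correct to first order when $x$ is much smaller or much larger than
$u^{1/(2-\alpha)}$. In between, the limit theorems of Nagaev \cite{Nag} and of
Brosset, Klein, Lagnoux and Petit \cite{BKLP} for a fixed i.i.d.\ sequence
exhibit the exponent
\begin{equation}\label{J}
 J(x,u)=\min_{0\le z\le x}\Big\{z^\alpha+\frac{(x-z)^2}{2u}\Big\},
\end{equation}
with $u$ the variance of the sum. It is the cost of one jump of size $z$
together with a Gaussian deviation of size $x-z$.

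Our aim is to find the best possible bound in \eqref{fan} at the level of the
probability itself, and not only of its logarithm. Let $B(x,u)$ be the supremum
of the left side of \eqref{fan}, and let $Z$ be standard normal. We prove that
for all $x,u>0$,
\begin{equation}\label{intro}
 \frac1{50}\ \le\ B(x,u)\Big/\,
 \E\min\Big\{1,\ \frac{u}{(1+Z^2)\,w\big((x-\sqrt u\,Z)^+\big)}\Big\}\ \le\ 450 .
\end{equation}
The same constants work when $z^\alpha$ is replaced by a general concave
function vanishing at $0$. This covers polynomial, lognormal, Weibull and
exponential moments at once. No bound depending only on $x$, $u$ and $w$ can
improve on \eqref{intro} by more than an absolute factor. To our knowledge, no
two-sided estimate of this kind was available, even for a single value of
$\alpha$.

We also solve the problem for independent summands, and the answer is different.
As an example, take $\alpha\in(1/2,1)$ and $x=u=n$. The worst-case probability
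has order
\begin{equation}\label{gap}
 n^{-2\alpha}e^{-J(n,n)}\ \text{ for martingales},\qquad
 n^{1/2-3\alpha}e^{-J(n,n)}\ \text{ for independent sums}.
\end{equation}
The reason is that a martingale can observe its Gaussian fluctuation and then
attempt a jump of exactly the missing size. Extremal problems with a predictable
budget were recently solved by Storopoli \cite{Sto} for observations in $[0,1]$,
where big jumps play no role.

For the upper bound, we split the range of the largest difference into windows
of length $\sqrt u$. Each window has its own tilt, and its own supermartingale
recording whether the jump has already occurred. The resulting sum is comparable
to the integral in \eqref{intro}. Several ingredients are classical. Truncation
and exponential supermartingales go back to Fuk and Nagaev \cite{FN} and
Freedman \cite{Fre}, and isolating the largest summand is standard for
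independent sums \cite{Nag,DDS}. To recover the normal tail, that is, the
``missing factor'' of Talagrand \cite{Tal}, we follow the idea of comparing
generalized moments used by Bentkus \cite{Ben} and Pinelis \cite{Pin}, with a
test function suited to our moment condition. In the lower bound, the law of the
later steps depends on the position reached, a device familiar from the examples
of Bolthausen \cite{Bol} for the martingale central limit theorem.

Section \ref{s2} contains the statements and Section \ref{s3} an application.
Sections \ref{s4}--\ref{s7} contain the proofs.

\section{Main results}\label{s2}

From now on $g:[0,\infty)\to[0,\infty)$ is continuous and concave, with $g(0)=0$
and $g(z)>0$ for $z>0$. Then $g$ is nondecreasing and $g(z)/z$ is nonincreasing.
Let $(\xi_i,\F_i)_{1\le i\le n}$ be supermartingale differences, so that
$\E[\xi_i|\F_{i-1}]\le0$, and set
\[
 w(z)=z^2e^{g(z^+)},\qquad S_k=\sum_{i=1}^k\xi_i,\qquad
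 \Upsilon_k=\sum_{i=1}^k\E[w(\xi_i)|\F_{i-1}]\in[0,\infty].
\]
For $x,u>0$ define
\[
 B(x,u)=\sup\PP\big(S_k\ge x\text{ and }\Upsilon_k\le u\text{ for some }k\le n\big),
\]
where the supremum is over all $n$ and all such sequences. Let $B^*(x,u)$ be the
same supremum over independent $\xi_i$ with their natural filtration. Write
$\varphi$ for the density of $Z$ and $\Pb(r)=\PP(Z\ge r)$. Finally, let
\[
 m(r)=\min\Big\{1,\ \frac{u}{(1+r^2)\,w(x-r\sqrt u)}\Big\}\quad\text{if }r<\frac{x}{\sqrt u},
 \qquad m(r)=1\quad\text{otherwise}.
\]

\begin{theorem}\label{t1}
Let $H(x,u)=\int_{\mathbf R}m(r)\varphi(r)\,dr$. For all $x,u>0$,
\[
 \tfrac1{50}\,H(x,u)\ \le\ B(x,u)\ \le\ 450\,H(x,u).
\]
Moreover, there is a martingale with $\Upsilon_n\le u$ a.s.\ and
$\PP(S_n\ge x)\ge H(x,u)/50$.
\end{theorem}

Unlike \eqref{fan}, the upper bound needs no assumption on $\E[\Upsilon_n]$. It
does not involve $n$, so it also holds for infinite sequences. Under
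independence the integral becomes a supremum.

\begin{theorem}\label{t2}
Let $H^*(x,u)=\sup_{r\ge0}m(r)\Pb(r)$. There is an absolute constant $C$ such
that for all $x,u>0$,
\[
 \tfrac1{20}\,H^*(x,u)\ \le\ B^*(x,u)\ \le\ C\,H^*(x,u).
\]
\end{theorem}

Both quantities can be evaluated in the setting of \eqref{fan}. Put
\[
 \theta=\sqrt u\,g(x)/x .
\]
The symbol $\asymp_\alpha$ means that the ratio of the two sides lies between
positive constants depending only on $\alpha$.

\begin{corollary}\label{c1}
Let $g(z)=z^\alpha$ with $\alpha\in(0,1)$, so that
$\theta=\sqrt u\,x^{\alpha-1}$. For all $u>0$ and $x\ge\sqrt u$,
\begin{align*}
 B(x,u)&\ \asymp_\alpha\ \Pb\Big(\frac x{\sqrt u}\Big)
   +\frac{u}{x^2}\,\frac{e^{-J(x,u)}}{(1+\theta)^2},\\
 B^*(x,u)&\ \asymp_\alpha\ \Pb\Big(\frac x{\sqrt u}\Big)
   +\frac{u}{x^2}\,\frac{e^{-J(x,u)}}{(1+\theta)^3}.
\end{align*}
Moreover, $B(x,u)\le C\,\Pb(x/\sqrt u)$ with an absolute constant $C$ whenever
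\[
 0<x\le c_\alpha u^{1/(2-\alpha)},\qquad
 c_\alpha=(2-\alpha)(2-2\alpha)^{-(1-\alpha)/(2-\alpha)}.
\]
\end{corollary}

\begin{remark}\rm
Taking $x=u=n$ gives \eqref{gap}. To compare with \eqref{fan}, note that its
$\lambda$ satisfies $\lambda z\le z^\alpha$ on $[0,x]$, whence
$J(x,u)\ge\lambda x-\lambda^2u/2$. So for every $x\ge\sqrt u$, the first term of
\eqref{fan} alone exceeds $B(x,u)$ by a factor at least of order $x/\sqrt u$.
The loss can be far larger. If $x/u^{1/(2-\alpha)}\to\infty$, then
$J(x,u)=x^\alpha-(\alpha^2+o(1))\theta^2/2$, while the exponent in \eqref{fan}
is $x^\alpha-\theta^2/2$. For $x=u=n$ and $\alpha>1/2$ we thus gain the factor
$\exp\{(1-\alpha^2+o(1))\,n^{2\alpha-1}/2\}$.
\end{remark}

For polynomial weights we obtain an inequality of Fuk--Nagaev type (compare
\cite{FN,Rio,MF}) whose first term is the normal tail itself. Here martingales
and independent sums behave alike.

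\begin{corollary}\label{c2}
Let $w(z)=z^2(1+z^+/a)^{p-2}$ with $p>2$ and $a>0$. For all $u>0$ and
$x\ge\sqrt u$,
\[
 B(x,u)\ \asymp_p\ B^*(x,u)\ \asymp_p\ \Pb\Big(\frac x{\sqrt u}\Big)+\frac u{w(x)}.
\]
\end{corollary}

The constants in Theorems \ref{t1} and \ref{t2} are not optimal, and the value
of $C$ given by our proof of Theorem \ref{t2} is very large. We therefore record
two inequalities with small constants. Let
\[
 \psi(t)=\frac{2(e^t-1-t)}{t^2}=\int_0^1 2(1-s)e^{ts}\,ds,
\]
and call a pair $(\lambda,b)$ of positive numbers \emph{admissible} if
$\psi(\lambda b)\le e^{g(b)}$.

\begin{theorem}\label{t3}
Let $x,u>0$.

\emph{(a)} If $0<y_0\le\dots\le y_N$ and every $(\lambda_j,y_j)$ is admissible,
then
\begin{multline*}
 \PP\big(S_k\ge x\text{ and }\Upsilon_k\le u\text{ for some }k\le n\big)
 \le e^{-\lambda_0x+\lambda_0^2u/2}\\
 +\sum_{j=1}^N e^{-\lambda_jx+\lambda_j^2u/2}
   \max_{z\in\{y_{j-1},y_j\}}\frac{2e^{\lambda_jz}}{\lambda_j^2w(z)}
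 +\frac{\E\min\{\Upsilon_n,u\}}{w(y_N)}.
\end{multline*}

\emph{(b)} We have
\[
 \frac u{u+w(x)}\le B^*(x,u)\le B(x,u)\le
 \frac u{w(x)}\exp\Big\{3\theta+\frac92\theta^2\Big\}.
\]
\end{theorem}

Since $\psi(t)\le e^t$ for $t\ge0$, the case $N=0$ of (a) contains \eqref{fan}
with no loss in the constants. For $g(z)=z^\alpha$, part (b) gives the exact
asymptotics $B(x,u)\sim ux^{-2}e^{-x^\alpha}$ when $x\to\infty$ and
$u=o(x^{2-2\alpha})$.

\section{Application to linear regressions}\label{s3}

Consider the model $X_k=\beta\phi_k+\varepsilon_k$, $1\le k\le n$. The noises
$\varepsilon_k$ are martingale differences in their natural filtration. The
vector $(\phi_k)$ is independent of the noises, and
$V_n=\sum_{k=1}^n\phi_k^2>0$ a.s. The least-squares estimator of $\beta$ is
$\beta_n=V_n^{-1}\sum_{k=1}^n\phi_kX_k$.

\begin{theorem}\label{t4}
Let $g(z)=z^\alpha$ with $\alpha\in(0,1)$. Suppose that for some constants
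$D>0$ and $\ell\in(0,1]$, and all $i$,
\[
 \E\big[\varepsilon_i^2e^{|\varepsilon_i|^\alpha}\,\big|\,
 \varepsilon_1,\dots,\varepsilon_{i-1}\big]\le D
 \qquad\text{and}\qquad \phi_i^2\le\ell^2V_n\qquad\text{a.s.}
\]
Then for all $x>0$,
\[
 \PP\big(\pm(\beta_n-\beta)\sqrt{V_n}\ge x\big)\le B(x/\ell,D/\ell^2).
\]
In particular, this probability is at most $C\,\Pb(x/\sqrt D)$, with $C$
absolute, for $x\le c_\alpha(D\ell^{-\alpha})^{1/(2-\alpha)}$.
\end{theorem}

The choice $\ell=1$ is always allowed. Theorem \ref{t3}(b) then gives the bound
$(1+o(1))Dx^{-2}e^{-x^\alpha}$ as $x\to\infty$, uniformly in $n$ and in the law
of the design. The corresponding bound in \cite[Theorem 3.1]{Fan} is
$2e^{-x^\alpha/2}$.

\section{Proof of Theorem \ref{t1}}\label{s4}

Replacing $\xi_i$, $x$, $u$ and $g(z)$ by $\xi_i/\sqrt u$, $x/\sqrt u$, $1$ and
$g(z\sqrt u)$ changes none of $B$, $B^*$, $m$ and $\theta$. We therefore take
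$u=1$ in the proofs. We write $M=\max_{i\le n}\xi_i$ and use the standard bounds
\begin{equation}\label{mills}
 \frac{\varphi(r)}{1+r}\le\Pb(r)\le\frac{2\varphi(r)}{1+r},\qquad r\ge0 .
\end{equation}
Four lemmas precede the proof. For $t\ge0$ put
\[
 \chi(t)=e^t(1+t/3)^{-1/2}.
\]
The functions $\psi$ and $\chi$ are increasing, log-convex and equal to $1$ at
$0$.

\begin{lemma}\label{l1}
\emph{(i)} For $t\ge0$ we have $e^{t/3}\le\psi(t)\le e^t(1+t/3)^{-2}$. For
$t\ge2$ we have $\psi(t)\ge e^t/t^2$.

\emph{(ii)} If $(\lambda,b)$ is admissible, then
$e^{\lambda z}\le1+\lambda z+\lambda^2w(z)/2$ for all $z\le b$.

\emph{(iii)} If $\lambda,b>0$ and $\chi(\lambda b)\le e^{g(b)}$, then
$z^2\chi(\lambda z^+)\le w(z)$ for all $z\le b$.
\end{lemma}

\begin{proof}
The first inequality in (i) is Jensen's, and the last follows from
$e^t\ge2(1+t)$ for $t\ge2$. For the second, let $E_1,E_2,E_3$ be independent
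standard exponential variables. The ratio $\gamma=(E_1+E_2)/(E_1+E_2+E_3)$ has
density $2s$ on $[0,1]$ and is independent of its denominator. Hence
$\gamma=\E[(E_1+E_2)/3\,|\,\gamma]$, and Jensen's inequality gives
\[
 e^{-t}\psi(t)=\E e^{-t\gamma}\le\E e^{-t(E_1+E_2)/3}=(1+t/3)^{-2}.
\]
In (ii), the function $\log\psi(\lambda z)-g(z)$ is convex on $[0,b]$ and
nonpositive at both ends, hence throughout. For $z<0$ we use
$\psi(\lambda z)\le1$. The same convexity argument proves (iii).
\end{proof}

The second lemma handles one window for the largest difference.

\begin{lemma}\label{l2}
Assume that $\Upsilon_n\le1$ a.s., that $(\lambda,b)$ is admissible and that
$0<a\le b$. Then
\begin{align}
 \PP(S_n\ge x,\ M\le b)&\le e^{-\lambda x+\lambda^2/2},\label{w1}\\
 \PP(S_n\ge x,\ a<M\le b)&\le e^{-\lambda x+\lambda^2/2}
   \max_{z\in\{a,b\}}\frac{2e^{\lambda z}}{\lambda^2w(z)}.\label{w2}
\end{align}
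\end{lemma}

\begin{proof}
Let $\epsilon$ be the maximum in \eqref{w2}. As $\lambda z-\log w(z)$ is convex
on $(0,\infty)$,
\begin{equation}\label{eps}
 e^{\lambda z}\le\epsilon\lambda^2w(z)/2\qquad\text{for }a\le z\le b .
\end{equation}
Put $c_0=\epsilon$. For $k\ge1$, let $c_k$ be $\epsilon$, $1$ or $0$ according
as $\max_{i\le k}\xi_i$ lies in $(-\infty,a]$, $(a,b]$ or $(b,\infty)$. We claim
that
\[
 c_ke^{\lambda\xi_k}\le c_{k-1}\big(1+\lambda\xi_k+\lambda^2w(\xi_k)/2\big).
\]
The bracket is positive because $w(z)\ge z^2$, which settles the case $c_k=0$.
If $0<c_k\le c_{k-1}$, apply Lemma \ref{l1}(ii). If $c_k>c_{k-1}$, then $c_k=1$,
$c_{k-1}=\epsilon$ and $\xi_k\in(a,b]$, so \eqref{eps} applies.

It follows that $c_k\exp\{\lambda S_k-\lambda^2\Upsilon_k/2\}$ is a nonnegative
supermartingale starting at $\epsilon$. On the event in \eqref{w2}, its final
value is at least $e^{\lambda x-\lambda^2/2}$. This proves \eqref{w2}. For
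\eqref{w1}, use instead $c_0=1$ and $c_k=\ind\{\max_{i\le k}\xi_i\le b\}$.
\end{proof}

The factor $\lambda^{-2}$ in \eqref{w2} is too large when $\lambda$ is small.
The next lemma covers that case.

\begin{lemma}\label{l3}
Assume that $\Upsilon_n\le1$ a.s. Let $t>0$, and let $\lambda>0$ solve
$\psi(\lambda t)=e^{g(t)}$. Then
\[
 \PP\Big(\max_{k\le n}S_k\ge t\Big)\le\frac{e^{\lambda+\lambda^2/2}}{w(t)}.
\]
\end{lemma}

\begin{proof}
Let $R_0=0$ and $R_k=(R_{k-1}+\min\{\xi_k,t\})^+$. If $S$ reaches $t$, so does
$R$: either some $\xi_k\ge t$, or $R_k\ge S_k$ for all $k$. Let
$f(s)=e^{\lambda s}-1-\lambda s$. Then $f(t)=\lambda^2w(t)/2$, and
$f(s^+)\le f(s)$ for all $s$. For $s\ge0$ and $z\le t$, Lemma \ref{l1}(ii) gives
\[
 f(s+z)=f(s)+zf'(s)+e^{\lambda s}f(z)
 \le f(s)+zf'(s)+\tfrac12\lambda^2e^{\lambda s}w(z).
\]
For $s\ge0$ we also have $f'(s)\ge0$ and
$\lambda s\le\lambda(1+s^2)/2\le\lambda/2+f(s)/\lambda$. Thus
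$e^{\lambda s}\le a+cf(s)$, where $a=1+\lambda/2$ and $c=1+1/\lambda$.
Consequently $Y_k=a+cf(R_k)$ satisfies
\[
 \E[Y_k|\F_{k-1}]\le
 Y_{k-1}\big(1+\tfrac12c\lambda^2(\Upsilon_k-\Upsilon_{k-1})\big),
\]
and $Y_ke^{-c\lambda^2\Upsilon_k/2}$ is a supermartingale. Let $\tau$ be the
first time that $R_k\ge t$, or $n$ if there is none. Optional stopping gives
$\E Y_\tau\le ae^{c\lambda^2/2}$. Therefore
\[
 f(t)\,\PP(R_\tau\ge t)\le\frac ac\big(e^{c\lambda^2/2}-1\big)
 \le\frac{\lambda^2}2\,a\,e^{c\lambda^2/2}
 \le\frac{\lambda^2}2\,e^{\lambda+\lambda^2/2}.\qedhere
\]
\end{proof}

The last lemma shows that replacing $\psi$ by the larger function $\chi$
restores the missing factor in the exponential bound.

\begin{lemma}\label{l4}
Let $\lambda,v,t>0$, and let $(\eta_i,\F_i)$ be supermartingale differences with
$\sum_{i=1}^n\E[\eta_i^2\chi(\lambda\eta_i^+)|\F_{i-1}]\le v$ a.s. Then
\[
 \PP\Big(\max_{k\le n}\sum_{i=1}^k\eta_i\ge t\Big)
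 \le\frac{23}{1+\lambda\sqrt v}\,e^{-\lambda t+\lambda^2v/2}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $\lambda=1$. Define
\[
 \rho(s)=(1+s^2/9)^{-3/4},\qquad h(s)=e^s\rho(s),\qquad
 f(s)=\int_0^\infty y\,h(s-y)\,dy .
\]
Differentiation gives $3/4\le(\log h)'\le5/4$ and $(\log h)''\ge-1/6$. Hence $h$
is increasing and convex. Also $f$ is increasing, $f''=h$, and
\begin{equation}\label{fh}
 \tfrac{16}{25}\,h\le f\le\tfrac{16}9\,h .
\end{equation}
The function $\sqrt{9+s^2}$ is $1$-Lipschitz and at least $3$, so
$\rho(s+y)\le\rho(s)(1+y/3)^{3/2}$ for $y\ge0$. By Lemma \ref{l1}(i), for
$z\ge0$,
\[
 \int_0^12(1-y)h(s+yz)\,dy\le h(s)\psi(z)(1+z/3)^{3/2}\le h(s)\chi(z).
\]
For $z<0$ the integral is at most $h(s)$. Taylor's formula now yields
\[
 f(s+z)\le f(s)+zf'(s)+\tfrac12h(s)z^2\chi(z^+),\qquad s,z\in\mathbf R .
\]
Let $F(s,q)=\E f(s+\sqrt q\,Z)$ for $q\ge0$. Then $\partial_sF\ge0$ and
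$\partial_qF=\frac12\E h(s+\sqrt q\,Z)$. The latter is nondecreasing in $q$
because $h$ is convex. Averaging the previous display gives
\[
 F(s+z,q)\le F(s,q)+z\,\partial_sF(s,q)+z^2\chi(z^+)\,\partial_qF(s,q).
\]
Put $U_k=\sum_{i\le k}\eta_i-t$ and
$q_k=v-\sum_{i\le k}\E[\eta_i^2\chi(\eta_i^+)|\F_{i-1}]\ge0$. Since $q_k$ is
$\F_{k-1}$-measurable and $F$ is convex in $q$,
\[
 \E[F(U_k,q_k)|\F_{k-1}]
 \le F(U_{k-1},q_k)+(q_{k-1}-q_k)\,\partial_qF(U_{k-1},q_k)
 \le F(U_{k-1},q_{k-1}).
\]
So $F(U_k,q_k)$ is a positive supermartingale, and it is at least $f(0)$ when
$U_k\ge0$. By the maximal inequality and \eqref{fh}, the probability in question
is at most
\[
 \frac{F(-t,v)}{f(0)}\le\frac{25}9\,\E h(\sqrt v\,Z-t)
 =\frac{25}9\,e^{-t+v/2}\,\E\rho(\sqrt v\,Z+v-t).
\]
We have $\rho\le1$ and $\int\rho\le6\big(1+\int_1^\infty s^{-3/2}ds\big)=18$.
The last expectation is therefore at most
\[
 \min\Big\{1,\frac{18}{\sqrt{2\pi v}}\Big\}\le\frac{1+18/\sqrt{2\pi}}{1+\sqrt v}.
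\]
Finally, $\frac{25}9(1+18/\sqrt{2\pi})<23$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t1}]
Multiply $\xi_i$ by the $\F_{i-1}$-measurable indicator
\begin{equation}\label{stop}
 \ind\{\Upsilon_i\le1\text{ and }S_k<x\text{ for all }k<i\}.
\end{equation}
The new sequence has $\Upsilon_n\le1$, and the event to be estimated is
contained in its event $A=\{S_n\ge x\}$. Let $I=\int_0^xm(r)\varphi(r)\,dr$, so
that $H\ge I+\Pb(x)$. Since $450\,\Pb(2.8)>1$, we may assume $x>2.8$.

\smallskip
\emph{Step 1: from point values to integrals.} Put
\[
 G(r)=\frac{e^{-r^2/2}}{r^2\,w(x-r)},\qquad 0<r<x .
\]
For $1/2\le s\le x-1/2$ we have $(1+s^2)w(x-s)\ge1$, because either $x-s\ge1$ or
$s>1.8$. On this interval, therefore, $G(s)\le5\sqrt{2\pi}\,m(s)\varphi(s)$.
Next, $\log G(r)+r^2/2$ is convex, so
\[
 G(r+t)+G(r-t)\ge2G(r)e^{-t^2/2}\ge 2G(r)(1-t^2/2).
\]
Integrate over $0\le t\le1/2$. As $\frac{24}{23}\cdot5\sqrt{2\pi}<14$, we obtain
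\begin{equation}\label{point}
 G(r)\le14\int_{r-1/2}^{r+1/2}m(s)\varphi(s)\,ds,\qquad 1\le r\le x-1 .
\end{equation}

\smallskip
\emph{Step 2: small tilts.} Suppose that $(1,x-1)$ is not admissible. Lemma
\ref{l3} then applies with $t=x-1$ and some $\lambda<1$. It gives
\[
 \PP(A)\le\frac{e^{3/2}}{w(x-1)}=e^2G(1)\le104\,I .
\]
We may thus assume that $(1,x-1)$ is admissible. Let $r_*$ be the largest number
in $[1,x-1]$ such that $(r,x-r)$ is admissible for every $r\in[1,r_*]$.

\smallskip
\emph{Step 3: the windows.} Let $N=\lfloor r_*\rfloor$. Put $r_j=j$ for
$1\le j\le N$, and $r_{N+1}=r_*$. For $z=x-r$ we have the identity
\begin{equation}\label{id}
 e^{-\lambda x+\lambda^2/2}\,\frac{2e^{\lambda z}}{\lambda^2w(z)}
 =\frac{2r^2}{\lambda^2}\,e^{(r-\lambda)^2/2}\,G(r).
\end{equation}
Apply \eqref{w2} with $\lambda=r_j$, $a=x-r_{j+1}$ and $b=x-r_j$. Since
$8\sqrt e<14$,
\[
 \PP(A,\ x-r_{j+1}<M\le x-r_j)\le2G(r_j)+14G(r_{j+1}),\qquad 1\le j\le N .
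\]
Markov's inequality gives $\PP(M>x-1)\le\E[\Upsilon_n]/w(x-1)\le\sqrt e\,G(1)$.
Summing these bounds,
\begin{equation}\label{big}
 \PP(A,\ M>x-r_*)\le16\sum_{j=1}^NG(j)+14G(r_*).
\end{equation}

\smallskip
\emph{Step 4: the remaining differences.} We show that
\begin{equation}\label{small}
 \PP(A,\ M\le x-r_*)\le2G(r_*)+430\,\Pb(x).
\end{equation}
Write $\lambda=r_*$, $b=x-r_*$ and $K=e^{-\lambda x+\lambda^2/2}$. By
\eqref{w1}, the left side is at most $K$.

If $r_*<x-1$, then $\psi(\lambda b)=e^{g(b)}$ by continuity. Hence
$\lambda^2w(b)/2\le e^{\lambda b}$, and
$K=e^{-\lambda b-\lambda^2/2}\le2G(r_*)$.

Now let $r_*=x-1$, so that $b=1$. By \eqref{mills},
\[
 K=\sqrt{2\pi e}\,\varphi(x)\le4.2\,(\lambda+2)\,\Pb(x).
\]
This proves \eqref{small} if $\lambda\le100$. For $\lambda>100$ put
$a=1/(2\sqrt\lambda)$. Concavity, the admissibility of $(\lambda,1)$ and Lemma
\ref{l1}(i) give $g(a)\ge ag(1)\ge a(\lambda-2\log\lambda)$. Hence
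\[
 e^{\lambda a-g(a)}\le\lambda^{1/\sqrt\lambda}\le100^{1/10}<1.6<\sqrt{8/3}
 \le(1+\lambda a/3)^{1/2}.
\]
In particular $\chi(\lambda a)\le e^{g(a)}$. By Lemma \ref{l1}(iii), we may
apply Lemma \ref{l4} to $\eta_i=\xi_i\ind\{\xi_i\le a\}$ with $v=1$. Thus
$\PP(A,\ M\le a)\le23K/\lambda$. Moreover, by \eqref{w2} and \eqref{id},
\[
 \PP(A,\ a<M\le1)\le\frac{3.2\,K}{\lambda^2a^2}+2G(r_*)
 \le\frac{13K}\lambda+2G(r_*).
\]
As $36K/\lambda\le155\,\Pb(x)$, inequality \eqref{small} follows.

\smallskip
By \eqref{point}, both $\sum_{j\le N}G(j)$ and $G(r_*)$ are at most $14I$.
Adding \eqref{big} and \eqref{small}, we conclude that
$\PP(A)\le448\,I+430\,\Pb(x)\le450\,H$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t1}]
For $y,\delta>0$ let $p=\delta/(\delta+w(y))$. Let $\nu_{y,\delta}$ be the law
with mass $p$ at $y$ and mass $1-p$ at $-py/(1-p)$. It is centered, and
\begin{equation}\label{nu}
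 \int w\,d\nu_{y,\delta}=pw(y)+\frac{p^2y^2}{1-p}\le\frac{p\,w(y)}{1-p}=\delta .
\end{equation}
For $y\le0$ let $\nu_{y,\delta}$ be the point mass at $0$. Put
\[
 \kappa_N=\E\big[Z^2e^{g(Z^+/\sqrt N)}\big]\ge1,\qquad x_N=x\sqrt{\kappa_N}.
\]
Since $g$ grows at most linearly, $\kappa_N\to1$ by dominated convergence. Let
$m_N$ be the function $m$ with $x_N$ in place of $x$. Then $m_N\to m$ pointwise.

Take independent standard normal variables $Z_1,\dots,Z_{2N}$, and build a
martingale of length $n=2N+1$ in three stages.
\begin{enumerate}
\item For $i\le N$, let $\xi_i=Z_i/\sqrt{2N}$. Then set $\delta=1/(4+2S_N^2)$.
\item For $N<i\le2N$, let $\xi_i=Z_i\sqrt{(1/2-\delta)/N}$.
\item Given the past, let $\xi_n$ have law $\nu_{y,\delta}$ with $y=x_N-S_{2N}$.
\end{enumerate}
Then $\Upsilon_n\le\kappa_N(1-\delta)+\delta\le\kappa_N$.

Let $\varphi_q$ be the centered normal density of variance $q$. The density of
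$(S_N,S_{2N})$ at $(a,r)$ is $\varphi_{1/2}(a)\varphi_{1/2-\delta}(r-a)$, with
$\delta=1/(4+2a^2)$. Since $2\delta/(1-2\delta)=1/(1+a^2)$, it is at least
\[
 \varphi_{1/2}(a)\,\varphi_{1/2}(r-a)\exp\Big\{-\frac{(r-a)^2}{1+a^2}\Big\}.
\]
Substitute $a=(r+s)/2$, so that
$\varphi_{1/2}(a)\varphi_{1/2}(r-a)\,da=\varphi(r)\varphi(s)\,ds$. Keep only
those $s$ with $|s|\le1$ and $rs\ge0$. For these, $|r-a|\le|a|$ and
$1/\delta\le5(1+r^2)$. So the exponential factor is at least $1/e$, and the
conditional probability of $\{S_n\ge x_N\}$ is at least $m_N(r)/6$. Therefore
\[
 \PP(S_n\ge x_N)\ge\frac{\PP(0\le Z\le1)}{6e}\int m_N\varphi
 \ge0.0209\int m_N\varphi .
\]
Now divide all the differences by $\sqrt{\kappa_N}$. As $w(z/c)\le w(z)/c^2$ for
$c\ge1$, the new martingale has $\Upsilon_n\le1$. For large $N$ it satisfies
$\PP(S_n\ge x)\ge H/50$.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

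\begin{proof}[Proof of the lower bound]
Fix $r\ge0$ and put $\delta=1/(2+r^2)$. Take $N$ i.i.d.\ centered normal
variables of total variance $1-\delta$, followed by an independent variable of
law $\nu_{x_N-r,\delta}$. Then $\Upsilon_n\le\kappa_N$. Since
$r^2/(1-\delta)\le r^2+1$, the bounds \eqref{mills} give
\[
 \PP(S_n\ge x_N)\ge\Pb\big(\sqrt{r^2+1}\big)\,\frac{m_N(r)}3
 \ge\frac{\Pb(r)\,m_N(r)}{12\sqrt e}.
\]
Divide the variables by $\sqrt{\kappa_N}$, let $N\to\infty$, and note that
$12\sqrt e<20$.
\end{proof}

\begin{proof}[Proof of the upper bound]
In this proof $\lesssim$ hides only absolute constants. As $\Upsilon_k$ is
deterministic, we may assume $\Upsilon_n\le1$ and estimate the probability of
$A=\{\max_kS_k\ge x\}$. Since $H^*\ge\Pb(x)$, we may also assume $x\ge2$. Taking
$r=0$ then gives $1/w(x)\le2H^*$.

Put $T=90$. If $g(1)\le T$, apply Lemma \ref{l3} with $t=x$. By Lemma
\ref{l1}(i), its $\lambda$ is at most $3g(x)/x\le3T$, so
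$\PP(A)\lesssim1/w(x)\lesssim H^*$. Assume from now on that $g(1)>T$, and define
\[
 y=\min\{z\ge1/x:\ g(z)\ge T\}\le1,\qquad
 \delta=\sum_{i=1}^n\E\big[w(\xi_i)\ind\{\xi_i>y\}\big]\le1 .
\]
The function $\Lambda(z)=(g(z)+1)/z$ is decreasing.

\smallskip
\emph{Step 1: truncated sums.} Let $z\ge y$ and $0<\lambda\le\Lambda(z)$. For
$y\le s\le z$,
\[
 \chi(\lambda s)\le\chi(g(s)+1)\le\frac e{\sqrt{31}}\,e^{g(s)}\le\frac12e^{g(s)}.
\]
By Lemma \ref{l1}(iii), also $s^2\chi(\lambda s^+)\le w(s)$ for $s\le y$. Thus
Lemma \ref{l4} applies to the variables $\xi_j\ind\{\xi_j\le z\}$ with
$v=1-\delta/2\ge1/2$. For $t>0$ it gives
\begin{equation}\label{trunc}
 \PP\Big(\max_k\sum_{j\le k}\xi_j\ind\{\xi_j\le z\}\ge t\Big)
 \lesssim\frac{e^{-\lambda t+\lambda^2/2-\delta\lambda^2/4}}{1+\lambda}.
\end{equation}
The same bound holds if one summand is omitted.

\smallskip
\emph{Step 2: the case $M\le y$.} Use \eqref{trunc} with $z=y$, $t=x$ and
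$\lambda=\min\{x,\Lambda(y)\}$. By \eqref{mills},
\[
 \PP(A,\ M\le y)\lesssim\Pb(\lambda)\,e^{-\lambda(x-\lambda)}.
\]
If $\lambda=x$, the right side is at most $H^*$. Otherwise $\Lambda(y)<x$, which
forces $y>1/x$. Then $g(y)=T$ and $\lambda=(T+1)/y\ge1$. With $s=(x-\lambda)/y$
we have $g(sy)\le T(1+s)$, and so
\[
 (1+\lambda^2)\,w(x-\lambda)\le2(T+1)^2s^2e^{T(1+s)}\lesssim e^{(T+1)s}
 =e^{\lambda(x-\lambda)}.
\]
As also $e^{-\lambda(x-\lambda)}\le1$, we get
$e^{-\lambda(x-\lambda)}\lesssim m(\lambda)$. In both cases
$\PP(A,\ M\le y)\lesssim H^*$.

\smallskip
\emph{Step 3: the case $M>y$.} Let
\[
 Q_i(z)=\PP\Big(\max_k\sum_{j\le k,\ j\ne i}\xi_j\ind\{\xi_j\le z\}\ge x-z\Big).
\]
On $A\cap\{M=\xi_i=z\}$ with $z>0$, the event defining $Q_i(z)$ occurs. By
independence,
\[
 \PP(A,\ M>y)\le\sum_{i=1}^n\int_{(y,\infty)}Q_i(z)\,\PP(\xi_i\in dz)
 \le\sup_{i,\ z>y}\frac{\delta\,Q_i(z)}{w(z)}.
\]
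For $z\ge x$ the ratio is at most $1/w(x)\le2H^*$. For $y<z<x$, put
$\lambda=\min\{x-z,\Lambda(z)\}$ and $z'=x-\lambda\ge z$. We claim that
\begin{equation}\label{move}
 \frac{e^{\lambda z}}{w(z)}\le\frac{2e^{\lambda z'}}{w(z')}.
\end{equation}
This is clear if $z'=z$. Otherwise $\lambda=\Lambda(z)$, and the left side
equals $e/z^2$. With $s=z'/z$ we have $g(z')\le sg(z)=\lambda z'-s$. Hence
$e^{\lambda z'}/w(z')\ge e^s/(sz)^2\ge e^2/(4z^2)$, which proves \eqref{move}.

Combine \eqref{trunc} and \eqref{move} with
$\delta e^{-\delta\lambda^2/4}\lesssim1/(1+\lambda^2)$. This gives
\[
 \frac{\delta\,Q_i(z)}{w(z)}
 \lesssim\frac{e^{-\lambda x+\lambda^2/2}}{(1+\lambda)(1+\lambda^2)}\,
   \frac{e^{\lambda z'}}{w(z')}
 \lesssim\frac{\Pb(\lambda)}{(1+\lambda^2)\,w(x-\lambda)}.
\]
The last denominator is at least $1/4$. Indeed, either $z'\ge1$, or
$\lambda\ge x/2$ and $z'\ge1/x$. So the last fraction is at most
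$4\,\Pb(\lambda)m(\lambda)\le4H^*$.
\end{proof}

\section{Proofs of Corollaries \ref{c1} and \ref{c2}}\label{s6}

\begin{proof}[Proof of Corollary \ref{c1}]
After scaling, $u=1$, $x\ge1$, and $g(z)$ is a positive multiple of $z^\alpha$.
Then $\theta=g(x)/x$, and $J$ is the minimum on $[0,x]$ of
\[
 L(z)=g(z)+(x-z)^2/2 .
\]
By Theorems \ref{t1} and \ref{t2}, it suffices to estimate $H$ and $H^*$. Both
are at least $\Pb(x)$. The range $r\ge x-1/x$ contributes at most
$\Pb(x-1/x)\lesssim\Pb(x)$ to each. The range $r<0$ at most doubles $H$, since
$m(-r)\le m(r)$ for $r\ge0$. In the remaining range write $r=x-z$, with
$1/x\le z\le x$. Then
\begin{equation}\label{red}
 m(r)\varphi(r)\le\Delta(z)e^{-L(z)},\qquad
 m(r)\Pb(r)\le\frac{\Delta(z)e^{-L(z)}}{1+x-z},\qquad
 \Delta(z):=\frac1{z^2(1+(x-z)^2)}.
\end{equation}
Splitting at $z=x/2$ shows that, with absolute constants,
\begin{equation}\label{Delta}
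 \int_{1/x}^x\Delta(z)\,dz\lesssim\frac1x,\qquad
 \sup_{1/x\le z\le x}\frac{\Delta(z)}{1+x-z}\lesssim\frac1x .
\end{equation}

\emph{The case $J=x^2/2$.} By \eqref{red} and \eqref{Delta}, both $H$ and $H^*$
are within absolute factors of $\Pb(x)$. Also $x^{-2}e^{-J}\lesssim\Pb(x)$, so
both estimates hold. In the original variables, this case occurs whenever
\[
 x\le\min_{z>0}\,\big(uz^{\alpha-1}+z/2\big)=c_\alpha u^{1/(2-\alpha)}.
\]
This proves the last assertion of the corollary, which is trivial for
$x<\sqrt u$.

\emph{The case $J<x^2/2$.} Constants may now depend on $\alpha$. Since
$L'(x)>0$, the minimum is attained at some $y\in(0,x)$. The relations $L'(y)=0$
and $L(y)<L(0)$ give
\[
 r_0:=x-y=\alpha g(y)/y,\qquad (1-\alpha)g(y)<y^2/2 .
\]
Hence $y\asymp x$ and $r_0\asymp\theta$. Let $y_1=2^{-1/(2-\alpha)}y\le3y/4$.
For $z\ge y_1$,
\[
 L''(z)=1-\alpha(1-\alpha)g(z)/z^2\ge1-\alpha .
\]
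Thus $L(z)\ge J+(1-\alpha)(z-y)^2/2$ on $[y_1,x]$, and $L'(y_1)<0$. Since $L'$
is convex and $L'(0+)=\infty$, the function $L$ first increases and then
decreases on $[0,y_1]$. So $L\ge\min\{L(0),L(y_1)\}$ there. Altogether,
\[
 e^{-L(z)}\le e^{-x^2/2}+e^{-J-(1-\alpha)(z-y)^2/32},\qquad 0\le z\le x .
\]
Insert this in \eqref{red}. By \eqref{Delta}, the first term contributes
$O(\Pb(x))$. For the second term we use, for $1/x\le z\le x$,
\[
 \frac1{1+x-z}\le\frac{1+|z-y|}{1+r_0},\qquad
 \frac1{z^2}\lesssim\frac{(1+|z-y|)^4}{x^2}.
\]
The latter is clear for $z\ge y/2$. For $z<y/2$ it holds because
$|z-y|\gtrsim x$ and $z^{-2}\le x^2$. The Gaussian factor absorbs the powers of
$1+|z-y|$, both in the integral and in the supremum. The two upper bounds
follow.

For the lower bounds we may assume $y\ge2$, since otherwise $x\lesssim1$ and
$\Pb(x)\gtrsim1$. Let $r_0\le r\le r_0+1$ and $z=x-r\ge1$. Then
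$m(r)=\Delta(z)e^{-g(z)}$. Also $L(z)\le J+1/2$, because $L''\le1$. Therefore
\[
 m(r)\varphi(r)\gtrsim\frac{e^{-J}}{x^2(1+\theta)^2}.
\]
Integrating over $r$ gives the bound for $H$. Taking $r=r_0$ and using
\eqref{mills} gives the bound for $H^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Here $g(z)=(p-2)\log(1+z/a)$. Scaling only changes $a$, so let $u=1$ and
$x\ge1$. For $0<z\le x$ we have $w(z)\ge(z/x)^pw(x)$. Thus $m(r)\le2^p/w(x)$ for
$r\le x/2$, and $m(r)\le x^{2p}/w(x)$ for $r\le x-1/x$. It follows that
\[
 H\le\frac{2^p+x^{2p}\,\Pb(x/2)}{w(x)}+\Pb(x-1/x)
 \le C_p\Big(\frac1{w(x)}+\Pb(x)\Big).
\]
Conversely, the choices $r=x$ and $r=0$ give
$H^*\ge\max\{\Pb(x),1/(2w(x))\}$. It remains to use
$H^*/20\le B^*\le B\le450H$.
\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t4}}\label{s7}

\begin{proof}[Proof of Theorem \ref{t3}]
Both statements are invariant under scaling, so let $u=1$. For (a), multiply the
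differences by the indicators \eqref{stop}. The new value of $\Upsilon_n$ is at
most the minimum of $1$ and its old value. Apply \eqref{w1} on $\{M\le y_0\}$,
inequality \eqref{w2} on each $\{y_{j-1}<M\le y_j\}$, and Markov's inequality on
$\{M>y_N\}$.

For the lower bound in (b), take a single variable of law $\nu_{x,1}$ and use
\eqref{nu}. The upper bound follows from the same stopping and Lemma \ref{l3}
with $t=x$, where $\lambda\le3g(x)/x=3\theta$ by Lemma \ref{l1}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $a_i=\phi_i/(\ell\sqrt{V_n})$, so that $|a_i|\le1$ and
$\sum_ia_i^2=\ell^{-2}$. The variables $\xi_i=\pm a_i\varepsilon_i$ are
martingale differences for
$\F_i=\sigma(\phi_1,\dots,\phi_n,\varepsilon_1,\dots,\varepsilon_i)$. They
satisfy
\[
 S_n=\pm(\beta_n-\beta)\sqrt{V_n}/\ell,\qquad
 \Upsilon_n\le\sum_{i=1}^na_i^2\,
 \E\big[\varepsilon_i^2e^{|\varepsilon_i|^\alpha}\big|\F_{i-1}\big]\le D/\ell^2 .
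\]
The first assertion follows from the definition of $B$, and the second from
Corollary \ref{c1}.
\end{proof}

\end{document}
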